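# COMPACTNESS AND STRONG CONVERGENCE OF A MANN TYPE ITERATION FOR ZEROS OF ACCRETIVE OPERATORS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask when compactness is needed for the strong convergence of $x_{n+1}=\alpha_nx_n+(1-\alpha_n)J_{r_n}x_n$, where $J_r$ is the resolvent of an accretive operator that has a zero and satisfies the range condition on a closed convex set. First, let $\sum(1-\alpha_n)\min\{1,r_n\}=\infty$. We show that strong convergence fails for some such operator in every infinite dimensional stable Banach space, in particular in every infinite dimensional closed subspace of $L_p$, $1\le p<\infty$. Even weak convergence fails in every space containing an isomorphic copy of $\ell_1$. Next, assume the parameter conditions of Wang and Song. In a Hilbert space or in $\ell_p$, $1<p<\infty$, strong convergence holds on all closed convex subsets of a closed convex set $C$ if and only if $C$ is boundedly compact. In Hilbert spaces this yields the converse of Krasnoselskii's theorem. The same characterization holds in every Banach space if all equivalent norms are admitted. Finally, we determine all such sets $C$ in the Rademacher subspace of $L_p$, where $1<p<\infty$ is not an even integer. Some of them are bounded and not compact.

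2020 *Mathematics Subject Classification.* 47H06, 47H09, 47J25, 46B20.

*Key words and phrases.* Accretive operator, resolvent, Mann type iteration, strong convergence, compactness, stable Banach space.

## 1. Introduction

Throughout, $E$ is a real Banach space with norm $\|\cdot\|$. A mapping $T$ is *nonexpansive* if $\|Tx-Ty\|\le\|x-y\|$ on its domain. An operator $A:D(A)\subset E\to2^E$ is *accretive* if
$$\|x-y\|\le\|x-y+r(u-v)\|\qquad(u\in Ax,\ v\in Ay,\ r>0).$$
Its resolvents $J_r=(I+rA)^{-1}$ are then nonexpansive, and their fixed points are the zeros of $A$. We call $(A,K)$ an *admissible pair* if $A$ is accretive, $K$ is closed and convex, and
$$0\in R(A),\qquad \overline{D(A)}\subset K\subset\bigcap_{r>0}R(I+rA).$$
For such a pair, and for $\alpha_n\in[0,1]$ and $r_n>0$, consider the iteration
$$x_0\in K,\qquad x_{n+1}=\alpha_nx_n+(1-\alpha_n)J_{r_n}x_n. \tag{1.1}$$
For $\alpha_n\equiv0$ it is the proximal point algorithm. For $r_n\equiv1$ it is Mann's iteration of the nonexpansive mapping $J_1$.

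In 1955, Krasnoselskii [16] proved that $x_{n+1}=\frac12(x_n+Tx_n)$ converges strongly when $T$ is a nonexpansive self-mapping of a compact convex set in a uniformly convex space. Ishikawa [12] extended this to all Banach spaces. Kamimura and Takahashi [15] and Domínguez Benavides, López Acedo and Xu [6] obtained weak convergence of (1.1) for m-accretive operators. Wang and Song [24] treated admissible pairs, with $\alpha_n\in(0,1)$ and one of the following conditions:

- (a) $\alpha_n\to0$ and $r_n\to\infty$;
- (b) $0<\liminf\alpha_n\le\limsup\alpha_n<1$, $\liminf r_n>0$ and $r_n/r_{n+1}\to1$;
- (c) $E$ is uniformly convex, $\limsup\alpha_n<1$ and $\liminf r_n>0$.

In each case they proved strong convergence when $K$ is compact [24, Theorems 4.1 and 4.3].

Some assumption is needed. Genel and Lindenstrauss [9] found a Krasnoselskii iteration in $\ell_2$ that converges only weakly, and Güler [10] did the same for the proximal point algorithm. Further examples are due to Hundal [11], to Bauschke, Matoušková and Reich [3] and, recently, to Bauschke and Tung [4]. See also Krengel and Lin [17] for order preserving mappings of function spaces.

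These examples live on particular sets. They pass to spaces that contain an isometric copy of the set, but an almost isometric copy gives only a mapping with Lipschitz constant $1+\varepsilon$. The difference is a real one. Every renorming of $\ell_1$ contains almost isometric copies of $\ell_1$ [13], yet one such renorming has the fixed point property [19], which $\ell_1$ lacks.

The theorems of [24] thus raise two questions. Can the geometry of the space replace the compactness of $K$? Can a weaker property of $K$ replace it? Fix $\{\alpha_n\}$ and $\{r_n\}$. We say that a closed convex set $C\subset E$ has *property* (S) if (1.1) converges strongly for every admissible pair $(A,K)$ with $K\subset C$ and every $x_0\in K$. A set is *boundedly compact* if its bounded closed subsets are compact. Our counterexamples need only
$$\sum_{n}(1-\alpha_n)\min\{1,r_n\}=\infty, \tag{1.2}$$
which follows from each of (a), (b) and (c). We prove the following.

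1. Under (1.2), no infinite dimensional stable Banach space has (S). This covers all infinite dimensional closed subspaces of $L_p$ and of the Schatten classes, $1\le p<\infty$. If $E$ contains an isomorphic copy of $\ell_1$, even weak convergence fails, whatever the norm (Theorem 3.2 and Corollaries 3.3, 3.4).
2. Under (a), (b) or (c), a closed convex subset of a Hilbert space or of $\ell_p$, $1<p<\infty$, has (S) if and only if it is boundedly compact (Theorem 4.1). In Hilbert spaces we obtain the converse of Krasnoselskii's theorem (Corollary 4.2). This may be compared with the characterization of compact convex sets by the Lipschitz fixed point property [20].
3. Under (a) or (b), a closed convex subset of any Banach space has (S) for every equivalent norm if and only if it is boundedly compact (Theorem 4.3).
4. Let $1<p<\infty$ not be an even integer, and assume (c). In the Rademacher subspace of $L_p$, the coefficients of $x_n$ always converge uniformly. This gives an exact criterion for (S) in that space, and the criterion is strictly weaker than bounded compactness (Theorem 4.4 and Corollary 4.5).

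The idea of turning a vector through a right angle by many small projections comes from the Hilbert space examples, especially [11]. For the contractive projections of $\ell_p$ that we use, see [5]. The main new step is a damping construction that makes the example exactly nonexpansive in a norm that is only approximately that of $\ell_p$. It does not need an asymptotically isometric copy of $\ell_p$, the usual tool for this purpose, which may fail to exist [7].

The operators in Theorem 3.2 satisfy the range condition of [24]; we do not claim that they are m-accretive. We do not decide whether every infinite dimensional uniformly convex space fails (S), nor whether Theorem 4.4 holds for $p=4,6,\dots$.

## 2. Preliminaries

We write $\to$ for strong and $\rightharpoonup$ for weak convergence. The norm of $\ell_p$ is $|\cdot|$, that of $\ell_1$ is $|\cdot|_1$, and the unit vectors are $\delta_j$. For a scalar sequence $a$ we put $P_ja=\sum_{i\ge j}a_i\delta_i$.

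Let $T$ be a nonexpansive self-mapping of a closed convex set $K$. Then $A=I-T$ is accretive, and for $x\in K$ the point $J_rx$ is the unique solution $y\in K$ of
$$(1+r)y=x+rTy. \tag{2.1}$$
Hence $(I-T,K)$ is admissible when $T$ has a fixed point. We call (1.1) for this operator a *$T$-sequence*.

Suppose that $T':K\to K$ is also nonexpansive and $\sup_K\|Tx-T'x\|\le\omega$. Then (2.1) gives $\|J_rx-J_r'x'\|\le\|x-x'\|+r\omega$. So a $T$-sequence and a $T'$-sequence satisfy
$$\|x_n-x_n'\|\le\|x_0-x_0'\|+\omega\sum_{k<n}r_k. \tag{2.2}$$

**Lemma 2.1** (Wang–Song [24, Theorems 3.1 and 3.6, and (3.6)]). *Let $(A,K)$ be admissible and assume (a), (b) or (c). Then $\|x_n-z\|$ is nonincreasing for each $z\in A^{-1}0$, and $\|x_n-J_rx_n\|\to0$ for each $r>0$. Under (c), also $\|x_{n+1}-x_n\|\to0$. If (c) holds and the norm is Fréchet differentiable, then $\{x_n\}$ converges weakly to a zero of $A$.*

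In this situation every strong cluster point of $\{x_n\}$ is a zero of $A$, and hence the limit of $\{x_n\}$. Therefore boundedly compact closed convex sets have (S).

**Lemma 2.2** (Reich [21, proof of the Proposition]; see also [23]). *Let $T_n$ be nonexpansive self-mappings of a closed convex subset of a uniformly convex Banach space, and let $x_{n+1}=T_nx_n$. If $f_1,f_2$ are common fixed points of the $T_n$ and $0\le t\le1$, then $\lim_n\|tx_n+(1-t)f_1-f_2\|$ exists.*

**Lemma 2.3** (Kadec–Pełczyński; see [1, Theorem 1.5.6]). *Let $B\subset E$ be bounded, with $\inf_{x\in B}\|x\|>0$. If $B$ is not relatively weakly compact, or if $0$ is in its weak closure, then $B$ contains a basic sequence.*

Let $1\le p<\infty$. We call $\{e_j\}\subset E$ a *tail $\ell_p$-sequence* if there are $c>0$ and positive numbers $\eta_j\to0$ such that, for all $j$ and all finitely supported $a$,
$$\Big\|\sum_{i\ge1}a_ie_i\Big\|\ge\frac{c}{1+\eta_j}|P_ja|,\qquad \Big\|\sum_{i\ge j}a_ie_i\Big\|\le c(1+\eta_j)|P_ja|. \tag{2.3}$$
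Such a sequence is equivalent to the unit vector basis of $\ell_p$, and (2.3) extends to all $a\in\ell_p$. By passing to a subsequence, we can make $\eta_j$ tend to $0$ as fast as we wish.

A bounded sequence $\{y_n\}$ *generates an $\ell_p$-type* if the limit $N(u,b)=\lim_n\|u+by_n\|$ exists for all $u\in\operatorname{span}\{y_n\}$ and $b\in\mathbb R$, if $N(0,1)>0$, and if
$$\lim_mN(u+ay_m,b)=N\big(u,(|a|^p+|b|^p)^{1/p}\big) \tag{2.4}$$
for all such $u$ and all $a,b\in\mathbb R$.

The space $E$ is *stable* if $\lim_m\lim_n\|u_m+v_n\|=\lim_n\lim_m\|u_m+v_n\|$ for all bounded sequences for which both sides exist. The spaces $L_p$ [18] and the Schatten classes [2], $1\le p<\infty$, are stable, and so are their closed subspaces.

**Lemma 2.4** (Krivine–Maurey [18]). *Every infinite dimensional stable Banach space contains a sequence that generates an $\ell_p$-type for some $1\le p<\infty$.*

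The next two lemmas use standard arguments, due to Krivine and Maurey [18] and to James [13]. We give the proofs because the first inequality in (2.3) also involves the terms with $i<j$.

**Lemma 2.5.** *A sequence that generates an $\ell_p$-type has a subsequence which is a tail $\ell_p$-sequence.*

*Proof.* The function $N$ is a seminorm, and (2.4) with $b=0$ gives $N(u,a)=N(u,-a)$. Hence $N(u,b)\ge\max\{\|u\|,c|b|\}$, where $c=N(0,1)$.

Suppose that $e_1,\dots,e_{j-1}$ have been chosen, and let $F$ be their span. The seminorms $(u,a,b)\mapsto N(u+ay_m,b)$ on the finite dimensional space $F\times\mathbb R^2$ converge pointwise to a norm. So we can choose $e_j=y_m$, with $m$ as large as we like, such that the ratio of $N(u+ae_j,b)$ to the right side of (2.4) lies between $\exp(-2^{-j})$ and $\exp(2^{-j})$ for all nonzero $(u,a,b)\in F\times\mathbb R^2$.

Start from $\|\sum a_ie_i\|=N(\sum a_ie_i,0)$ and remove the terms with $i\ge j$ one at a time, beginning with the last. We find that $\|\sum a_ie_i\|$ equals $N(\sum_{i<j}a_ie_i,|P_ja|)$ up to a factor between $\exp(-2^{1-j})$ and $\exp(2^{1-j})$. The latter quantity is at least $c|P_ja|$, with equality if $a=P_ja$. This proves (2.3). □

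**Lemma 2.6.** *If $E$ contains an isomorphic copy of $\ell_1$, then it contains a tail $\ell_1$-sequence.*

*Proof.* Let $\{u_i\}$ be equivalent to the unit vector basis of $\ell_1$. Put
$$c_n=\inf\Big\{\Big\|\sum_{i\ge n}a_iu_i\Big\|:\ \sum_{i\ge n}|a_i|=1\Big\}.$$
Then $c_n$ increases to some $c\in(0,\infty)$. Choose successive finite blocks $v_n$ of $\{u_i\}$ whose coefficients have $\ell_1$-norm one and such that $\|v_n\|\le c+1/n$. Then
$$c_n|P_na|_1\le\Big\|\sum_{i\ge n}a_iv_i\Big\|\le(c+1/n)|P_na|_1. \tag{2.5}$$

Fix a finite dimensional subspace $F$, an integer $n$ and $\varepsilon>0$. By (2.5) and the Hahn–Banach theorem, for every sequence of signs $(s_i)_{i\ge n}$ there is $f\in E^*$ with $\|f\|\le1$ and $f(v_i)=c_ns_i$ for $i\ge n$. Cover the unit ball of $F^*$ by finitely many closed sets $B_k$ of diameter at most $\varepsilon$. Let $\Sigma_k$ be the set of sign sequences for which $f$ can be chosen with $f|_F\in B_k$.

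By weak\* compactness, each $\Sigma_k$ is closed in the product topology. These finitely many sets cover the space of signs, so one of them has an interior point. Hence there are $k$ and $n'\ge n$ such that every choice of $(s_i)_{i\ge n'}$ occurs in $\Sigma_k$.

Let $v=\sum_{i\ge n'}a_iv_i$ with $\sum_{i\ge n'}|a_i|=1$. Take $f$ for the signs of the $a_i$ and $f'$ for the opposite signs, with both restrictions to $F$ in $B_k$. Applying $(f-f')/2$, we get for $u\in F$
$$\|u+v\|\ge c_n-\varepsilon\|u\|\ge c_n-\varepsilon(\|u+v\|+c+1).$$
Since $n$ and $\varepsilon$ are arbitrary, for every $F$ and $\eta>0$ there is $n'$ such that
$$\Big\|u+\sum_{i\ge n'}a_iv_i\Big\|\ge\frac{c}{1+\eta}|P_{n'}a|_1\qquad(u\in F).$$
Choose $e_j=v_{n_j}$ successively, with $n_j>n_{j-1}$ and with $n_j$ at least the integer $n'$ for $F=\operatorname{span}\{e_1,\dots,e_{j-1}\}$ and $\eta=1/j$. Together with (2.5), this gives (2.3). □

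## 3. Non-convergence theorems

In this section $\{\alpha_n\}\subset[0,1]$ and $\{r_n\}\subset(0,\infty)$ are fixed and satisfy (1.2).

Let $\phi$ be an increasing function on $[0,1]$ with $\phi(0)=0$ and $0<\phi(s)\le s/2$ for $s>0$. A sequence $t=(t_1,t_2,\dots)$ is *rapid* if $0\le t_{i+1}\le\phi(t_i)$ for all $i\ge0$, where $t_0=1$. Its truncations $t|i=(t_1,\dots,t_i,0,0,\dots)$ are also rapid.

**Lemma 3.1.** *Let $K$ be a closed convex subset of a Banach space, $z_0,z_1,\ldots\in K$ and $M>0$. Suppose that for every rapid $t$ we are given a nonexpansive mapping $U_t:K\to K$ such that*

(i) *$\|U_tx-U_{t|i}x\|\le Mt_{i+1}$ for all $x\in K$ and $i\ge0$;*

(ii) *$U_{t|0}z_0=z_0$, and if $i\ge1$ and $t_i>0$, then $U_{t|i}x=x-t_i(x-z_i)$ for all $x$ in the segment $[z_{i-1},z_i]$.*

*Then for every $\varepsilon>0$ there are a rapid $t$ with positive terms and integers $n_0<n_1<\cdots$ such that $\|U_tz_0-z_0\|<\varepsilon$ and the $U_t$-sequence starting at $z_0$ satisfies $\|x_{n_i}-z_i\|<\varepsilon$ for all $i$.*

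*Proof.* Let $\{x^i_n\}_n$ be the $U_{t|i}$-sequence starting at $z_0$. We choose the $t_i$ successively so that
$$\limsup_n\|x_n^i-z_i\|<\varepsilon. \tag{3.1}$$
This holds for $i=0$. Suppose that it holds for $i$. Choose $n_i$, larger than the integers already chosen, with $\|x^i_{n_i}-z_i\|<\varepsilon$. Then choose $t_{i+1}\in(0,\phi(t_i)]$ so small that $Mt_{i+1}<\varepsilon$ and
$$\|x^i_{n_i}-z_i\|+Mt_{i+1}\sum_{k<n_i}r_k<\varepsilon.$$
By (i) and (2.2), for every rapid $t$ that begins with $t_1,\dots,t_{i+1}$, the $U_t$-sequence is at distance less than $\varepsilon$ from $z_i$ at time $n_i$. This applies both to $t|(i+1)$ and to the sequence $t$ that we finally obtain.

By (ii) and (2.1), the resolvent of $I-U_{t|(i+1)}$ is given on $[z_i,z_{i+1}]$ by
$$J_rx=z_{i+1}+\frac{x-z_{i+1}}{1+rt_{i+1}}.$$
Start (1.1) for this operator at the point $z_i$ at time $n_i$. The iterates remain on the segment, and at step $n$ their distance to $z_{i+1}$ is multiplied by
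$$1-(1-\alpha_n)\frac{r_nt_{i+1}}{1+r_nt_{i+1}}\le1-\frac{t_{i+1}}2(1-\alpha_n)\min\{1,r_n\}.$$
By (1.2) they converge to $z_{i+1}$. Each step of (1.1) is nonexpansive, so
$$\limsup_n\|x_n^{i+1}-z_{i+1}\|\le\|x_{n_i}^{i+1}-z_i\|<\varepsilon.$$
This completes the induction. Finally, $\|U_tz_0-z_0\|\le Mt_1<\varepsilon$. □

**Theorem 3.2.** *Assume (1.2). Let $1\le p<\infty$ and let $\{e_j\}$ be a tail $\ell_p$-sequence in a Banach space $E$. Then there are a closed convex set $K\subset\overline{\operatorname{conv}}\{0,e_1,e_2,\dots\}$, a nonexpansive mapping $T:K\to K$ whose only fixed point is $0$, and a point $x_0\in K$ such that the sequence (1.1) for the admissible pair $(I-T,K)$ is not relatively compact.*

*Proof.* We build a mapping in $\ell_p$ and then transfer it to $E$.

*Step 1. A path in $\ell_p$.* For $j\ge1$ and $\theta\ge0$ define
$$Q_{j,\theta}a=a-\frac{(a_j-\theta a_{j+1})^+}{1+\theta^p}\,(\delta_j-\theta^{p-1}\delta_{j+1}),$$
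with $0^0=1$. This mapping is the identity on the half-space $a_j\le\theta a_{j+1}$. On the opposite closed half-space it replaces $(a_j,a_{j+1})$ by
$$\frac{\theta^{p-1}a_j+a_{j+1}}{1+\theta^p}\,(\theta,1),$$
so there it agrees with a linear projection, which has norm one by Hölder's inequality. Hence $Q_{j,\theta}$ is nonexpansive. It fixes $0$ and preserves nonnegativity.

For each $j$ we choose $\theta_{j,1}>\dots>\theta_{j,k_j}=0$ such that the corresponding mappings, applied in this order, take $\delta_j$ to $\lambda_j\delta_{j+1}$ with $\lambda_j\ge1-2^{-j-1}$. For $p=1$ the single value $\theta=0$ will do.

For $p>1$, put $u(\theta)=(1+\theta^p)^{-1/p}(\theta,1)$ and $u(\infty)=(1,0)$, and write $u^*=(u_1^{p-1},u_2^{p-1})$. Let $u=u(\theta)$ and $v=u(\theta')$ with $\theta'<\theta$. In the coordinates $j,j+1$ we have $Q_{j,\theta'}u=\langle u,v^*\rangle v$, and
$$0\le1-\langle u,v^*\rangle\le\langle u-v,u^*-v^*\rangle.$$
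Both coordinates of $u(\theta)$ are monotone, so the sum of the right sides over a partition of $[0,\infty]$ is at most twice the largest change in a coordinate of $u^*$. This is as small as we wish for a fine partition, so the choice is possible.

We now list a sequence of *steps* $i=1,2,\dots$, divided into successive *stages*. Stage $j$ consists of the $k_j$ *moves* $Q_{j,\theta_{j,1}},\dots,Q_{j,\theta_{j,k_j}}$, followed by one *pause*. If step $i$ is a move, we denote its mapping by $Q_i$.

Put $z_0=\delta_1$. Put $z_i=Q_iz_{i-1}$ for a move and $z_i=z_{i-1}$ for a pause. During stage $j$ the points $z_i$ are nonnegative, are supported in $\{j,j+1\}$, and have norm at most one. At the end of the stage,
$$z_i=\lambda_1\cdots\lambda_j\,\delta_{j+1},\qquad\lambda_1\cdots\lambda_j\ge\tfrac12. \tag{3.2}$$

*Step 2. The mappings $U_t$.* Put
$$\kappa=(5p)^{-p-1},\qquad\phi(s)=\kappa s^{p+1}/40,$$
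and let $t$ be rapid. Let $\tau_j$ be the value of $t_i$ at the pause of stage $j$, and put $\rho_j=\kappa\tau_j^p/20$. The sequence $\{\rho_j\}$ is nonincreasing, $\sum t_i\le\frac12$, and
$$2\tau_{j+1}\le\rho_j\tau_j,\qquad\sum_{i\text{ after stage }j}t_i\le\rho_j. \tag{3.3}$$

For nonnegative $a\in\ell_p$ define
$$b(a)_j=(a_j-2\tau_j)^+,\qquad\psi(a)_j=\min\{\tau_j,(a_j-\tau_j)^+\},\qquad\mu(a)=\kappa|\psi(a)|^p.$$
Note that $0\le\mu(a)\le\frac12$. Let $V$ be the weighted shift $V\delta_j=\rho_j\delta_{j+1}$, and put
$$S=I-\sum_{i\text{ a move}}t_i(I-Q_i),\qquad G=(I-V)^{-1}=\sum_{k\ge0}V^k.$$
The mapping $S$ is a convex combination of $I$ and the $Q_i$, so it is nonexpansive and fixes $0$. Both $S$ and $G$ preserve the set of nonnegative vectors supported in $[m,\infty)$. On vectors supported in $[m,\infty)$, the operator $G-I$ has norm at most $2\rho_m$, both in $\ell_p$ and in $\ell_1$. In particular $\|G\|\le2$. Define
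$$U_ta=Ua=(1-\mu(a))\,G\,S\,b(a).$$

If $b(a)\ne0$ and $m$ is the first index in its support, then $\psi(a)_m=\tau_m$. Hence
$$\mu(a)\ge20\rho_m. \tag{3.4}$$

*Step 3. An invariant set.* For nonnegative $a\in\ell_1$, let $\Gamma(a)$ be the infimum of $\sum_j|v^j|$ over all decompositions $a=\sum_jv^j$ in which $v^j\ge0$ is supported in $\{j,j+1\}$. The function $\Gamma$ is positively homogeneous, countably subadditive and monotone in each coordinate. It satisfies
$$|a|\le\Gamma(a)\le|a|_1\le2\Gamma(a).$$
Put
$$D_0=\{a\ge0:\Gamma(a)\le1\},\qquad D=\{a\in D_0:a_{j+1}\ge\rho_ja_j\text{ for all }j\}.$$
These sets are convex. A diagonal argument and Fatou's lemma show that they are closed under coordinatewise convergence, and hence closed in $\ell_p$. The set $D_0$ does not depend on $t$ and contains every $z_i$. We claim that $U(D_0)\subset D$.

Let $a\in D_0$ and $b=b(a)$. If $b=0$, then $Ua=0$. Otherwise let $m$ be the first index in the support of $b$. The moves of stages before $m$ fix $b$. For any move $Q$, the vector $Qb$ differs from $b$ in at most two adjacent coordinates, so $\Gamma(Qb)\le\Gamma(b)+|Qb|\le2\Gamma(b)$.

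For a move $Q=Q_{m,\theta}$ of stage $m$ we have the better bound $\Gamma(Qb)\le\Gamma(b)$. Indeed, take a decomposition $b=\sum v^j$. If $m>1$, the term $v^{m-1}$ is a multiple of $\delta_m$ and may be absorbed into $v=v^m$ without increasing $\sum|v^j|$. Then $v_m=b_m$ and $v_{m+1}\le b_{m+1}$. Hence $Qb-b=\lambda(Qv-v)$ for some $\lambda\in[0,1]$, and
$$Qb=\big((1-\lambda)v+\lambda Qv\big)+\sum_{j>m}v^j.$$
The first term is nonnegative, is supported in $\{m,m+1\}$, and has norm at most $|v|$. This proves the bound.

By (3.3) it follows that $\Gamma(Sb)\le(1+\rho_m)\Gamma(b)$. Also
$$\Gamma(GSb)\le\Gamma(Sb)+2\rho_m|Sb|_1\le(1+4\rho_m)\Gamma(Sb).$$
Since $0\le b\le a$, (3.4) gives
$$\Gamma(Ua)\le(1-20\rho_m)(1+\rho_m)(1+4\rho_m)\Gamma(a)\le(1-14\rho_m)\Gamma(a). \tag{3.5}$$
Thus $Ua\in D_0$. Moreover $(I-V)Ua=(1-\mu(a))Sb\ge0$, so $Ua\in D$. If all $t_i$ are positive, (3.5) also shows that $0$ is the only fixed point of $U$.

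*Step 4. The Lipschitz estimate.* Let $a=a(s)$, $0\le s\le1$, be a segment in $D_0$ with constant velocity $h$. A prime denotes differentiation in $s$. Lipschitz curves in $\ell_p$ are differentiable almost everywhere and are the integrals of their derivatives. We show that, for almost every $s$, either $(Ua)'=0$, or
$$(Ua)'=P_j(Ua)'\quad\text{and}\quad|(Ua)'|\le\Big(1-\frac{\mu(a)}2\Big)|P_jh|, \tag{3.6}$$
where $j$ is the first index with $a_j>\tau_j$.

Consider a value of $s$ at which $b=b(a)$, $\psi=\psi(a)$, $\mu=\mu(a)$ and $Sb$ are differentiable, and at which $a_k\notin\{\tau_k,2\tau_k\}$ whenever $h_k\ne0$. Almost every $s$ has these properties. Then $b'$ and $\psi'$ are the restrictions of $h$ to the disjoint sets $\{k:a_k>2\tau_k\}$ and $\{k:\tau_k<a_k<2\tau_k\}$.

If $b=0$, then $b'=0$ and $(Ua)'=0$. Otherwise let $m\ge j$ be the first index in the support of $b$. For nearby values of $s$, the vectors $b$, $Sb$ and $Ua$ are supported in $[m,\infty)$. This gives the first part of (3.6). Put $\beta=|\psi'|$, $\gamma=|b'|$ and $\sigma=|\psi|$. Then $\beta^p+\gamma^p\le|P_jh|^p$. Using $|(Sb)'|\le\gamma$, $|GSb|\le2$ and (3.4), we obtain
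$$|(Ua)'|\le(1-\mu)(1+2\rho_m)\gamma+2\kappa p\sigma^{p-1}\beta\le(1-0.9\mu)\gamma+2\kappa p\sigma^{p-1}\beta.$$

It remains to bound the last expression by $(1-\mu/2)(\beta^p+\gamma^p)^{1/p}$. By homogeneity we may assume $\beta^p+\gamma^p=1$. Then $\gamma\le1-\beta^p/p$, so
$$(1-0.9\mu)\gamma\le1-0.9\mu-\frac{\beta^p}{2p}.$$
Considering separately the cases $\beta\le\sigma/(5p)$ and $\sigma<5p\beta$, we get
$$2\kappa p\sigma^{p-1}\beta\le0.4\mu+2\kappa p(5p)^{p-1}\beta^p\le0.4\mu+\frac{\beta^p}{2p}.$$
Adding these two inequalities proves (3.6). In particular $U$ is nonexpansive on $D_0$.

*Step 5. The choice of $t$.* We check the hypotheses of Lemma 3.1 on $D_0$. Put $\omega=\sum_{k>i}t_k\le2t_{i+1}$. Replacing $t$ by $t|i$ changes $b(a)$ by at most $2\omega$ and $\mu(a)$ by at most $\omega$. It changes $S$ by at most $2\omega$ on the unit ball, and $G$ by at most $4\omega$ in operator norm. Hence it changes $Ua$ by at most $14\omega$, and (i) holds with $M=28$.

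Clearly $U_{t|0}=I$. Let $i$ be a move of stage $j$ and let $x\in[z_{i-1},z_i]$. For the sequence $t|i$ we have $\tau_k=\rho_k=0$ when $k\ge j$. Thus $b(x)=x$, $\mu(x)=0$, and $G$ is the identity on vectors supported in $\{j,j+1\}$. The moves of earlier stages fix $x$. So do the earlier moves of stage $j$, because their half-spaces contain both $z_{i-1}$ and $z_i$. Finally $Q_ix=z_i$. Therefore $U_{t|i}x=x-t_i(x-z_i)$.

If $i$ is the pause of stage $j$, then $z_{i-1}=z_i$ is a multiple of $\delta_{j+1}$, and it is fixed by $U_{t|i}$. This proves (ii).

Fix the sequence $t$ given by Lemma 3.1 for $\varepsilon=1/10$. Let $\{a^n\}$ be the $U$-sequence starting at $a^0=Uz_0\in D$. It remains in $D$, because $U(D)\subset D$. By (2.2), $|a^{n_i}-z_i|<1/5$ for all $i$. By (3.2), for every $j$ some $a^n$ has $(j+1)$-th coordinate greater than $3/10$. Hence $\{a^n\}$ is not relatively compact in $\ell_p$.

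*Step 6. Transfer to $E$.* The construction so far does not depend on $E$. Pass to a subsequence of $\{e_j\}$ for which
$$(1+\eta_j)^2\Big(1-\frac\kappa2\tau_{j+1}^p\Big)\le1\qquad(j\ge1). \tag{3.7}$$
Define the isomorphic embedding $La=\frac12\sum a_je_j$, and put
$$K=L(D),\qquad T=LUL^{-1}:K\to K.$$
Since $|a|_1\le2$ on $D$, the closed convex set $K$ lies in $\overline{\operatorname{conv}}\{0,e_1,e_2,\dots\}$.

Consider a segment in $D$ with velocity $h$, and a point of it at which (3.6) holds. By the definition of $D$ and (3.3),
$$a_{j+1}\ge\rho_ja_j>\rho_j\tau_j\ge2\tau_{j+1}.$$
Hence $\mu(a)\ge\kappa\tau_{j+1}^p$. From (2.3), (3.6) and (3.7),
$$\|L(Ua)'\|\le\frac c2(1+\eta_j)\Big(1-\frac\kappa2\tau_{j+1}^p\Big)|P_jh|\le\frac{c\,|P_jh|}{2(1+\eta_j)}\le\|Lh\|.$$
Integration along the segment shows that $T$ is nonexpansive in the norm of $E$. Its only fixed point is $0$. Equation (2.1) is preserved by $L$, so $x_n=La^n$ is a $T$-sequence. It is not relatively compact. □

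**Corollary 3.3.** *Assume (1.2), and let $E$ be an infinite dimensional stable Banach space. Then (1.1) fails to converge strongly for some admissible pair $(A,K)$ and some $x_0\in K$, where $K$ is bounded and $A$ is Lipschitz with exactly one zero. Consequently, under (a), (b) or (c), a stable Banach space has (S) if and only if it is finite dimensional.*

*Proof.* Combine Lemmas 2.4 and 2.5 with Theorem 3.2. Finite dimensional spaces have (S) by Lemma 2.1. □

**Corollary 3.4.** (i) *Assume (1.2). If $E$ contains an isomorphic copy of $\ell_1$, then (1.1) fails to converge weakly for some admissible pair with $K$ bounded and some $x_0\in K$.*

(ii) *Assume (a) or (b), and let $E$ be separable and weakly sequentially complete. Then $E$ has an equivalent norm in which (1.1) converges weakly for all admissible pairs and all starting points if and only if $E$ is reflexive.*

*Proof.* (i) Apply Lemma 2.6 and Theorem 3.2. The sequence obtained lies in a subspace isomorphic to $\ell_1$, where weak convergence of sequences implies strong convergence.

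(ii) If $E$ is not reflexive, it contains $\ell_1$ by Rosenthal's theorem [22], and (i) applies to every equivalent norm. Conversely, every separable Banach space has an equivalent norm satisfying Opial's condition [8]. In a reflexive space with such a norm, (1.1) converges weakly by [24, Theorem 3.2]. □

If the norm may be changed, no assumption on the space is needed.

**Theorem 3.5.** *Assume (1.2). Let $C$ be a closed convex subset of a Banach space $E$ that is not boundedly compact. Then there are an equivalent norm on $E$, a bounded closed convex set $K\subset C$, and a mapping $T:E\to K$ which is nonexpansive in the new norm and has a fixed point, such that some $T$-sequence in $K$ does not converge strongly.*

*Proof.* Take a bounded sequence $\{u_n\}\subset C$ with no convergent subsequence. If it has a weakly convergent subsequence, let $z\in C$ be the limit of that subsequence. Otherwise let $z$ be any point of $C$. After a translation, $z=0$. Discarding finitely many terms and using Lemma 2.3, we find a bounded basic sequence $\{e_j\}\subset C$ with $\inf\|e_j\|>0$. Extend its coordinate functionals to a bounded sequence $\{e_j^*\}\subset E^*$.

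Put $K=\overline{\operatorname{conv}}\{0,e_1,e_2,\dots\}$ and
$$\|x\|_0=\max\Big\{\frac{\|x\|}{\sup_j\|e_j\|},\ \sup_{\#F\le4}\sum_{j\in F}|e_j^*(x)|\Big\}.$$
This is an equivalent norm, and $\|e_j\|_0=1$. So $La=\sum a_je_j$ is nonexpansive from $\ell_1$ to $(E,\|\cdot\|_0)$.

For $x\in E$ put $q_j=\min\{\frac12,e_j^*(x)^+\}$ and
$$\Lambda(x)_j=\Big(q_j-\sup\{q_k:k\ne j,\ k\equiv j\ (\mathrm{mod}\ 2)\}\Big)^+.$$
At most one even and one odd coordinate of $\Lambda(x)$ are nonzero, so $|\Lambda(x)|_1\le1$.

Let $x'$ be another point, and put $d_j=|q_j-q_j'|\le|e_j^*(x-x')|$. Consider one parity class. If $\Lambda(x)$ and $\Lambda(x')$ are nonzero at different indices $j$ and $k$ of this class, then
$$\Lambda(x)_j+\Lambda(x')_k\le(q_j-q_k)+(q_k'-q_j')\le d_j+d_k.$$
Otherwise both vanish on the class except possibly at one index $j$, where they differ by at most $d_j+\sup_{k\ne j,\,k\equiv j}d_k$. Adding over the two classes gives $|\Lambda(x)-\Lambda(x')|_1\le\|x-x'\|_0$.

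Take $\phi(s)=s/2$. For rapid $t$ define
$$S_ta=a-\sum_jt_ja_j(\delta_j-\delta_{j+1}),\qquad U_t=LS_t\Lambda.$$
The operator $S_t$ is a positive contraction of $\ell_1$, so $U_t:E\to K$ is nonexpansive. It fixes $0$.

Put $z_i=\frac12e_{i+1}$. For $x\in[z_{i-1},z_i]$, the vector $\Lambda(x)$ is the coefficient sequence of $x$. Hence Lemma 3.1(ii) holds, and Lemma 3.1(i) holds with $M=4$. Since $\|z_i-z_k\|_0\ge1$ for $i\ne k$, that lemma with $\varepsilon=1/4$ gives the result. □

## 4. Strong convergence theorems

We now characterize the sets on which strong convergence always holds. Following Kalton and Werner [14], a space has *property $(m_p)$* if
$$\limsup_n\|u+y_n\|^p=\|u\|^p+\limsup_n\|y_n\|^p\qquad\text{whenever }y_n\rightharpoonup0.$$
Hilbert spaces have $(m_2)$. For $1<p<\infty$, every closed subspace of an $\ell_p$-sum of finite dimensional spaces has $(m_p)$.

**Theorem 4.1.** *Let $E$ be a reflexive Banach space with property $(m_p)$ for some $1<p<\infty$, for example a Hilbert space or $\ell_p$. Assume (a), (b) or (c). Then a closed convex set $C\subset E$ has (S) if and only if it is boundedly compact.*

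*Proof.* Sufficiency follows from Lemma 2.1. Suppose that $C$ is not boundedly compact. By reflexivity there are $z\in C$ and $z+y_n\in C$ with $y_n\rightharpoonup0$ and $\|y_n\|\to c>0$. Property $(m_p)$, applied to all subsequences, gives
$$\lim_n\|u+by_n\|=(\|u\|^p+c^p|b|^p)^{1/p}.$$
Thus $\{y_n\}$ generates an $\ell_p$-type. Apply Lemma 2.5 and Theorem 3.2, and translate the resulting example by $z$. Its domain lies in $C$, so $C$ fails (S). □

In Hilbert spaces there is no need to pass to subsets.

**Corollary 4.2.** *A nonempty bounded closed convex subset $C$ of a Hilbert space is compact if and only if $x_{n+1}=\frac12(x_n+Tx_n)$ converges strongly for every nonexpansive $T:C\to C$ and every $x_0\in C$.*

*Proof.* If $C$ is compact, this is Krasnoselskii's theorem. If not, apply Theorem 4.1 with $\alpha_n\equiv\frac12$ and $r_n\equiv1$. We obtain an admissible pair $(A,K)$ with $K\subset C$ and a sequence (1.1) that does not converge strongly. Let $\Pi$ be the metric projection onto $K$. Then $T=J_1\Pi:C\to C$ is nonexpansive and generates the same sequence. □

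**Theorem 4.3.** *Let $E$ be any Banach space and assume (a) or (b). Then a closed convex set $C\subset E$ has (S) for every equivalent norm on $E$ if and only if it is boundedly compact.*

*Proof.* Under (a) or (b), Lemma 2.1 holds for every norm, which gives sufficiency. Necessity follows from Theorem 3.5, with the admissible pair $(I-T|_K,K)$. □

Theorem 4.1 does not extend to all uniformly convex spaces. Let $\{\xi_i\}$ be the Rademacher functions and $\mathcal R_p$ their closed span in $L_p[0,1]$. By Khintchine's inequality, $\mathcal R_p$ consists of the sums $x=\sum a_i(x)\xi_i$ with square summable coefficients, and all the $L_q$-norms, $1\le q<\infty$, are equivalent on it. Hence, for bounded sequences in $\mathcal R_p$, convergence in law implies convergence of all moments. Put
$$[x]=\sup_i|a_i(x)|.$$

**Theorem 4.4.** *Let $1<p<\infty$ not be an even integer, let $E=\mathcal R_p$ with the $L_p$-norm, and assume (c).*

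(i) *For every admissible pair and every starting point there is $z\in A^{-1}0$ such that $x_n\rightharpoonup z$ and $[x_n-z]\to0$.*

(ii) *A closed convex set $C\subset E$ has (S) if and only if every bounded sequence in $C$ that converges in the norm $[\,\cdot\,]$ converges strongly.*

*Proof.* (i) By Lemma 2.1, $x_n\rightharpoonup z\in A^{-1}0$, and $\|x_n-z\|$ is nonincreasing. We may assume that $z=0$ and $\lim\|x_n\|>0$.

Choose a subsequence $\{y_l\}$ of $\{x_n\}$ that converges in law and differs by a norm null sequence from a sequence of successive blocks of $\{\xi_i\}$. Its limit law is symmetric and has positive variance. Let $Y_1,Y_2,\dots$ be independent variables with this law, independent of all the $\xi_i$, and put $W_k=Y_1+\dots+Y_k$. Disjoint blocks are independent, so
$$\lim_l\|x-c(y_{l+1}+\dots+y_{l+k})\|^p=\mathbb E|x-cW_k|^p\qquad(x\in E,\ c\ge0). \tag{4.1}$$
This is clear when $x$ is a finite sum, and the general case follows by approximation.

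Let $\tilde E$ be an ultrapower of $E$ along a free ultrafilter on $\mathbb N$. It is uniformly convex. Let $\tilde K\subset\tilde E$ be the closed convex set of classes of bounded sequences in $K$. The mappings $T_n=\alpha_nI+(1-\alpha_n)J_{r_n}$ act termwise on $\tilde K$ and are nonexpansive there. Their common fixed point set is convex, by strict convexity. It contains $0$, and by Lemma 2.1 it contains the class of $(y_{l+i})_l$ for each $i$.

Apply Lemma 2.2 with $f_1=0$ and with $f_2$ the class of $\frac sk(y_{l+1}+\dots+y_{l+k})$, where $0\le s\le1$. Dividing by $t\in(0,1]$ and using (4.1), we see that
$$\lim_n\mathbb E|x_n-cW_k|^p\quad\text{exists for all }c\ge0\text{ and }k\ge1. \tag{4.2}$$

Let $X$ and $X'$ be limits in law of two subsequences of $\{x_n\}$, taken independent of the $Y_i$ and of a standard Gaussian variable $g$. By (4.2), $\mathbb E|X-cW_k|^p=\mathbb E|X'-cW_k|^p$. The variables $k^{-1/2}W_k$ converge in law to a positive multiple of $g$. They are limits in law of Rademacher sums of bounded variance, so their moments of each order are bounded. Therefore $\mathbb E|X+cg|^p=\mathbb E|X'+cg|^p$ for all $c>0$. With $F(s)=\mathbb E|s+g|^p$, this reads
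$$\mathbb EF(sX)=\mathbb EF(sX')\qquad(s>0). \tag{4.3}$$

The function $F$ is smooth, and each of its derivatives is $O(1+|s|^p)$. The heat equation, applied to $\mathbb E|s+\sigma g|^p=\sigma^pF(s/\sigma)$, gives $F''+sF'=pF$. Hence
$$F^{(2k)}(0)=p(p-2)\cdots(p-2k+2)\,F(0),$$
which is nonzero because $p$ is not an even integer. Differentiating (4.3) $2k$ times and letting $s\to0$, we obtain $\mathbb EX^{2k}=\mathbb EX'^{\,2k}$. The odd moments vanish. It follows that every moment of $x_n$ converges.

The $2k$-th cumulant of $x_n$ is $\sum_ia_i(x_n)^{2k}$ times the $2k$-th cumulant of $\xi_1$. The latter is nonzero, because every coefficient of positive even order in the Taylor series of $\log\cosh$ is nonzero. Cumulants are polynomials in the moments. So $\sum_ia_i(x_n)^{2k}$ converges for each $k\ge1$.

Let $\nu_n$ be the measure obtained by placing mass $a_i(x_n)^2$ at the point $a_i(x_n)^2$, for every $i$. These measures are supported in a fixed compact interval, and all their moments converge. So they converge weakly to a finite measure $\nu$.

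Let $\varepsilon>0$. Since $\nu$ has at most countably many atoms, we can choose $0<u<v<\varepsilon$ with $\nu([u,v])<u$. For all large $n$ we then have $\nu_n([u,v])<u$, so no $a_i(x_n)^2$ lies in $[u,v]$. Since $\|x_{n+1}-x_n\|\to0$, for all large $n$ we also have
$$\sup_i|a_i(x_{n+1})^2-a_i(x_n)^2|<v-u.$$
Thus if $a_i(x_n)^2>v$ for some $i$ and some large $n$, this inequality persists at all later times. That contradicts $x_n\rightharpoonup0$. Hence $[x_n]^2\le\varepsilon$ for all large $n$, and (i) is proved.

(ii) Sufficiency follows from (i). Conversely, suppose that a bounded sequence in $C$ converges in $[\,\cdot\,]$ but not strongly. Its limit $z$ is also its weak limit, so $z\in C$. After passing to a subsequence, write it as $z+y_n$, where $[y_n]\to0$ and $\sum_ia_i(y_n)^2\to\sigma^2>0$.

By Lindeberg's central limit theorem, for every $u\in E$ the pair $(u,y_n)$ converges in law to $(u,\sigma g)$, with $g$ a standard Gaussian variable independent of $u$. Hence $N(u,b)=\lim_n\|u+by_n\|=\|u+b\sigma g\|_p$. With a second independent standard Gaussian variable $g'$,
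$$\lim_mN(u+ay_m,b)=\|u+a\sigma g'+b\sigma g\|_p=N\big(u,(a^2+b^2)^{1/2}\big).$$
So $\{y_n\}$ generates an $\ell_2$-type. By Lemma 2.5 and Theorem 3.2, translated by $z$, the set $C$ fails (S). □

**Corollary 4.5.** *Let $1<p<\infty$ not be an even integer, let $1\le q<2$, and assume (c). Then*
$$C=\Big\{\sum_ia_i\xi_i:\ \sum_i|a_i|^q\le1\Big\}$$
*is a bounded closed convex subset of $L_p[0,1]$ which has (S) and is not compact.*

*Proof.* The set is bounded, closed and convex. It contains every $\xi_i$, so it is not compact. For $x,y\in C$,
$$\sum_ia_i(x-y)^2\le2^q[x-y]^{2-q}.$$
Thus $C$ satisfies the criterion of Theorem 4.4(ii), and it has (S) in $\mathcal R_p$.

Now let $(A,K)$ be an admissible pair in $L_p[0,1]$ with $K\subset C$. Replacing $Ax$ by $Ax\cap\mathcal R_p$ gives an admissible pair in $\mathcal R_p$ with the same resolvents on $K$. Hence $C$ has (S) in $L_p[0,1]$ as well. □

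## References

[1] F. Albiac and N. J. Kalton, *Topics in Banach Space Theory*, Springer, New York, 2006.

[2] J. Arazy, *On stability of unitary matrix spaces*, Proc. Amer. Math. Soc. **87** (1983), 317–321.

[3] H. H. Bauschke, E. Matoušková and S. Reich, *Projection and proximal point methods: convergence results and counterexamples*, Nonlinear Anal. **56** (2004), 715–738.

[4] H. H. Bauschke and T. T. Tung, *Cesàro means of firmly nonexpansive iterates need not converge strongly*, arXiv:2605.25491, 2026.

[5] B. Beauzamy and B. Maurey, *Points minimaux et ensembles optimaux dans les espaces de Banach*, J. Funct. Anal. **24** (1977), 107–139.

[6] T. Domínguez Benavides, G. López Acedo and H. K. Xu, *Iterative solutions for zeros of accretive operators*, Math. Nachr. **248–249** (2003), 62–71.

[7] P. N. Dowling, W. B. Johnson, C. J. Lennard and B. Turett, *The optimality of James's distortion theorems*, Proc. Amer. Math. Soc. **125** (1997), 167–174.

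[8] D. van Dulst, *Equivalent norms and the fixed point property for nonexpansive mappings*, J. London Math. Soc. (2) **25** (1982), 139–144.

[9] A. Genel and J. Lindenstrauss, *An example concerning fixed points*, Israel J. Math. **22** (1975), 81–86.

[10] O. Güler, *On the convergence of the proximal point algorithm for convex minimization*, SIAM J. Control Optim. **29** (1991), 403–419.

[11] H. S. Hundal, *An alternating projection that does not converge in norm*, Nonlinear Anal. **57** (2004), 35–61.

[12] S. Ishikawa, *Fixed points and iteration of a nonexpansive mapping in a Banach space*, Proc. Amer. Math. Soc. **59** (1976), 65–71.

[13] R. C. James, *Uniformly non-square Banach spaces*, Ann. of Math. **80** (1964), 542–550.

[14] N. J. Kalton and D. Werner, *Property (M), M-ideals, and almost isometric structure of Banach spaces*, J. Reine Angew. Math. **461** (1995), 137–178.

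[15] S. Kamimura and W. Takahashi, *Weak and strong convergence of solutions to accretive operator inclusions and applications*, Set-Valued Anal. **8** (2000), 361–374.

[16] M. A. Krasnoselskii, *Two remarks on the method of successive approximations*, Uspekhi Mat. Nauk **10** (1955), 123–127.

[17] U. Krengel and M. Lin, *Order preserving nonexpansive operators in $L_1$*, Israel J. Math. **58** (1987), 170–192.

[18] J.-L. Krivine and B. Maurey, *Espaces de Banach stables*, Israel J. Math. **39** (1981), 273–295.

[19] P.-K. Lin, *There is an equivalent norm on $\ell_1$ that has the fixed point property*, Nonlinear Anal. **68** (2008), 2303–2308.

[20] P.-K. Lin and Y. Sternfeld, *Convex sets with the Lipschitz fixed point property are compact*, Proc. Amer. Math. Soc. **93** (1985), 633–639.

[21] S. Reich, *Weak convergence theorems for nonexpansive mappings in Banach spaces*, J. Math. Anal. Appl. **67** (1979), 274–276.

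[22] H. P. Rosenthal, *A characterization of Banach spaces containing $\ell^1$*, Proc. Nat. Acad. Sci. USA **71** (1974), 2411–2413.

[23] K. K. Tan and H. K. Xu, *Approximating fixed points of nonexpansive mappings by the Ishikawa iteration process*, J. Math. Anal. Appl. **178** (1993), 301–308.

[24] H. Wang and Y. Song, *An iteration method for zeros of accretive operators in Banach spaces*, J. Nonlinear Convex Anal. **15** (2014), 967–978.
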